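# Optimal Learning in Space Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire (1990) showed that boosting lets a PAC learner work in space poly-logarithmic in $1/\epsilon$, at the price of extra logarithmic factors in the sample size. He suggested that space and sample size must be traded against each other. This paper shows that, when computation is not charged, there is no such trade-off in $\epsilon$. Every class of VC dimension $d$ on $n$-bit instances can be learned in one pass from the optimal number of examples, $O((d+\log(1/\delta))/\epsilon)$. The learner's memory would hold only $\mathrm{poly}(d,\log(1/\delta))$ examples, however small $\epsilon$ is.

The method boosts over examples and over concepts in the same recursion, in such a way that deeper levels need fewer bits for each object they store. It also gives an on-line algorithm that makes $O(\log|C|)$ expected mistakes on worst-case sequences, as the halving algorithm does, in the space of $\mathrm{poly}(d)$ examples.

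**Keywords.** PAC learning, space-bounded learning, boosting, sample complexity, on-line learning, VC dimension.

## 1. Introduction

In Valiant's (1984) model, a learner receives random examples of an unknown concept and must find, with probability $1-\delta$, a hypothesis of error at most $\epsilon$. For a nontrivial class of VC dimension $d$, this takes $\Omega((d+\log(1/\delta))/\epsilon)$ examples (Ehrenfeucht, Haussler, Kearns and Valiant, 1989). A more accurate learner must therefore see more. We ask whether it must also remember more.

Schapire (1990) found that it need not remember much more. His boosting construction filters a stream of examples and keeps only a poly-logarithmic amount of information. However, it uses more examples than a learner that stores everything, by a factor poly-logarithmic in $1/\epsilon$. He pointed to this apparent trade-off in Section 6.1 of his paper.

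Each end of the trade-off has been studied since. Hanneke (2016), building on Simon (2015), attained the optimal sample size, and simpler optimal learners followed (Larsen, 2023; Rawal and Zhivotovskiy, 2026). These learners work on stored samples of size $\Omega(1/\epsilon)$. At the other end, Haussler (1988) and Floyd (1989) gave learners for particular classes that store a number of examples independent of $\epsilon$. Such a learner exists for every class: combine the trial-and-error method of Ameur, Fischer, Höffgen and Meyer auf der Heide (1996) with the compression scheme of Moran and Yehudayoff (2016). The resulting sample bound is a power of $1/\epsilon$ whose exponent grows with $d$.

The main result of this paper attains both ends at once, for every class on $n$-bit instances. Put $k=d+\lceil\log_2(1/\delta)\rceil$. We give a one-pass learner that uses $O(k/\epsilon)$ examples and
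$$k\,n\,\log^{O(1)}(4kd^*)$$
bits of memory, where $d^*<2^{d+1}$ is the dual VC dimension. The memory bound does not involve $\epsilon$. It is always the space of $\mathrm{poly}(k)$ examples, and it is the space of $k\,\mathrm{polylog}(k)$ examples when $d^*$ is polynomial in $d$. A factor of about $dn$ is needed in general just to name the target. For parities, Raz (2016) proved that $\Omega(dn)$ bits are needed for any subexponential sample size; see Gonen, Lovett and Moshkovitz (2020) for more on bounds of that kind.

The difficulty is that recursive boosting keeps a stack whose depth grows as $\epsilon$ falls. Our recursion also has many levels, but we make the deep ones cheap. Each call works with a *pool* of concepts whose size is about the square root of its caller's. An example restricted to a small pool has a short description, so the costs of the levels form a convergent series. A small pool will usually not contain the target. A call may therefore fail, but it then produces evidence against its pool, and the caller uses that evidence to choose a better one.

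Two on-line results follow. On random examples, the probability of a mistake on the $m$-th trial can be made $O(d/m)$ with the same memory and a counter. Up to a constant, this is the bound of Haussler, Littlestone and Warmuth (1994), whose algorithm keeps the whole sample. On worst-case sequences, $O(\log|C|)$ expected mistakes are possible in the space of $\mathrm{poly}(d)$ examples, whereas the halving algorithm may keep $\log_2|C|$ of them.

The scope of these results should be stated at the outset. They concern information, and unlike Schapire's learners, ours do not run in polynomial time. Memory is measured in bits and need not consist of examples, so the results apply to finite domains. The constants are large, and we have not tried to reduce them.

## 2. Preliminaries

Let $X\subseteq\{0,1\}^n$ with $n\ge1$, and let $C$ be a class of Boolean functions on $X$ of VC dimension $d\geq1$. The *dual* family consists of the functions $h\mapsto h(x)$ on $C$, for $x\in X$. Let $d^*$ be the larger of 1 and its VC dimension. We write $\lg$ for $\log_2$.

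An *example* is a pair $z=(x,y)\in X\times\{0,1\}$. The learner reads independent examples from a distribution $D$ whose labels agree with some target $c\in C$.

A *learner with $S$ bits of memory* is a probabilistic machine with at most $2^S$ states. On reading an example, it moves to a new state, with probabilities that depend only on the old state and that example. Each halting state names a hypothesis. The machine may depend on $C$, $\epsilon$ and $\delta$, but not on $c$ or $D$. It has no clock and no stored random tape. Computation between two examples is not charged.

The *loss* of $f:X\to[0,1]$ on $z=(x,y)$ is $\ell_z(f)=|f(x)-y|$. This is an affine function of $f$. For a distribution or list $P$ of examples, $P(f)$ denotes the mean loss. We say that $P$ and $P'$ are *$\eta$-close* if $|P(h)-P'(h)|\le\eta$ for all $h\in C$.

A *pool* is a nonempty set $H\subseteq C$. A *vote* over $H$ is a function in the convex hull $\mathrm{conv}(H)$. Closeness extends from concepts to votes by affinity. The *trace* of $z$ on $H$ is the vector $(\ell_z(h))_{h\in H}$. It determines the loss on $z$ of every vote over $H$, and the trace of $z$ on every smaller pool.

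We use the following standard facts.

**LEMMA 1.**

(a) (Sauer, 1972; Assouad, 1983) A family of VC dimension $v$ has at most $(N+1)^v$ restrictions to any $N$ points. Also, $d^*<2^{d+1}$.

(b) (Talagrand, 1994; Li, Long and Srinivasan, 2001) There is an absolute constant $K\ge1$ with the following property. For a Boolean family of VC dimension at most $v$, where $v\ge1$, take at least $K(v+\ln(1/\beta))/\eta^2$ independent samples from any distribution. With probability at least $1-\beta$, every member's sample mean is within $\eta$ of its expectation.

(c) (Haussler, 1995) For such a family, a distribution $\mu$ and $0<\rho\le1/2$, there is a subfamily of size $(1/\rho)^{O(v)}$ such that every member differs from some member of the subfamily on a set of measure at most $\rho$.

(d) (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) Suppose $N$ experts suffer losses in $[0,1]$ for $T$ rounds. Weight each expert in proportion to $\exp(-\eta\cdot\text{its loss so far})$. The total weighted mean loss exceeds the total loss of any expert by at most $(\ln N)/\eta+\eta T/8$.

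(e) (Chernoff bound) In independent trials with success probability at least $\rho$, the chance that $\lceil4v/\rho\rceil$ trials give fewer than $v$ successes is at most $e^{-v}$.

The family of functions $z\mapsto\ell_z(h)$, for $h\in C$, has VC dimension at most $d$, so part (b) applies to it. Part (a) gives $\lg|C|\le2dn$. Applied to the dual family, it shows that a trace on $H$ can be stored in
$$O\big(\min\{n,\ d^*\lg(2|H|)\}\big)\tag{1}$$
bits, once $H$ is known. Note also that $d\le|X|\le2^n$, and that $d^*\le n$, since shattering $v$ concepts takes $2^v$ instances.

For an integer $k\ge d$, define
$$\lambda=\lg(4kd^*),\qquad L=\lceil\lg(4kn)\rceil,\qquad b_j=\min\{n,\ d^*(kn2^{-j}+L)\}.$$
A trace at depth $j$ of our recursions will cost $O(b_j)$ bits. The next lemma sums these costs.

**LEMMA 2.** For every fixed integer $r\ge0$,
$$d^*L^r=O(n\lambda^r)\qquad\text{and}\qquad\sum_{j=0}^{2L}(j+1)^rb_j=O(n\lambda^{r+2}).$$

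**Proof.** We have $L\le\lambda+1+\lg(n/d^*)\le\lambda(2+\lg(n/d^*))$. Since $(2+\lg x)^r=O(x)$ for $x\ge1$, the first bound follows.

In the sum, the terms with $j\le\lambda$ contribute $O(n\lambda^{r+1})$. For $j>\lambda$ we have $b_j\le n2^{\lambda-j}+d^*L$. These terms contribute $O(n\lambda^r+d^*L^{r+2})$, and the first bound applies. ■

## 3. Optimal sample size in bounded space

**THEOREM 1.** Let $0<\epsilon,\delta<1$, let $k=d+\lceil\lg(1/\delta)\rceil$, and let $\lambda=\lg(4kd^*)$. There is a learner for $C$ with $kn\lambda^{O(1)}$ bits of memory that, with probability at least $1-\delta$, halts within $O(k/\epsilon)$ examples and outputs a hypothesis of error at most $\epsilon$. All implied constants are absolute. In particular, the memory is at most $(2k)^{O(1)}n$ bits.

The transition probabilities depend on $\epsilon$, but the bound on the number of states does not. Adding a counter of $O(\log(k/\epsilon))$ bits makes the sample bound hold on every run.

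Any memory bound that is valid for all $\epsilon$ must be at least $\lg|C|$. Indeed, for uniformly distributed instances and $\epsilon<1/|X|$, every concept needs its own halting state. For the class of all sets of at most $d$ points of $\{0,1\}^n$, this is at least $d(n-\lg d)$ bits.

The theorem is proved in this section, except for one counting bound that is proved in Section 4.

### 3.1. The pool-shrinking mechanism

By the minimax theorem, a pool either has a vote with small loss on every example in the support of $D$, or there is a distribution on those examples under which all its members have large loss. We call such a distribution an *obstruction*. The full class has no obstruction, because it contains the target.

Our procedure finds, approximately, a vote or an obstruction for a pool $H$. It does so by calling itself on subpools, with a weaker accuracy requirement. When a subcall returns a vote, we boost as usual, by giving more weight to the examples on which the vote does badly.

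When a subcall finds an obstruction, we add to the subpool all members of $H$ that escape it. Each concept is added at most once. Hence the average of many such obstructions is an obstruction for all of $H$. This step is Clarkson's (1995) square-root reduction for linear programming, with concepts in the role of constraints. The next lemma keeps the subpools small.

**LEMMA 3.** For every pool $H$ and integer $s\ge1$, there is a pool $\mathrm{Net}(H,s)\subseteq H$ of size at most $4sn\sqrt{|H|}$ with the following property. Let $S$ be any list of $s$ examples, let $t$ be real, and let $V$ be either $\{h\in H:S(h)\le t\}$ or $\{h\in H:S(h)<t\}$. If $V$ is disjoint from $\mathrm{Net}(H,s)$, then $|V|\le\sqrt{|H|}$.

**Proof.** There are at most $2^{s(n+1)}(s+1)\le2^{3sn}$ nonempty sets of this form. Choose $\lceil3sn\sqrt{|H|}\rceil$ members of $H$ independently and uniformly. They miss a given set of size greater than $\sqrt{|H|}$ with probability at most $e^{-3sn}$. So some choice meets all such sets. ■

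Two difficulties remain. First, rare examples are expensive, and the many deep calls cannot each afford to draw their own. As in Simon (2015) and Hanneke (2016), a call therefore passes a sample down to all its descendants. We call this sample a *guard*. A descendant must respect only the mean loss on the guard.

Second, a deep call keeps only traces on its own small pool. Its ancestors need to evaluate its obstruction on their much larger pools. Each ancestor therefore lends it some *registers*, to be filled with random draws from the obstruction at the ancestor's own precision. A draw may fall on a guard whose full examples have been forgotten. Since only the guard's mean loss matters, we can substitute a fresh example from the distribution that produced the guard.

### 3.2. A learning algorithm

For $j\ge0$, set
$$a_j=32(j+1)^2,\qquad\eta_j=1/a_j,\qquad\sigma_j=4\sum_{i\ge j}\eta_i,\qquad m_j=\prod_{i<j}2a_i^3,$$
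$$\beta_j=\frac{\delta}{2^{j+4}m_{j+1}},\qquad s_j=\big\lceil K(d+\ln(1/\beta_j))\,a_j^2\big\rceil.$$
Then $\sigma_0=\pi^2/48<1/4$ and $s_j=O(k(j+1)^6)$. The accuracy requirements are
$$\epsilon_0=\epsilon,\qquad\epsilon_{j+1}=\min\{1,\ a_j^4\epsilon_j\}.$$
The last level $J$ is the smaller of $L$ and the first $j$ with $\epsilon_j=1$. Thus $1\le J\le L$.

For each pool $H$ and each $\eta>0$, fix a smallest set $\mathrm{Cover}(H,\eta)\subseteq\mathrm{conv}(H)$ such that every vote over $H$ is within $\eta$ of one of its members at every point of $X$.

A call at level $j$ has a pool $H_j$. Its ancestors have pools $H_0\supseteq\dots\supseteq H_{j-1}\supseteq H_j$ and guards $G_0,\dots,G_{j-1}$. The guard $G_i$ is a list of $s_i$ examples, stored as traces on $H_i$.

An *item* at level $j$ is either an example in the support of $D$ or a *symbol* $i\in\{0,\dots,j-1\}$. The loss of $f$ on the symbol $i$ is $G_i(f)$. This extends the notation $P(f)$ to distributions $P$ on items.

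A register holds one item and is owned by one level. A register owned by level $i$ stores an example as its trace on $H_i$. In the analysis we speak of the underlying examples, although only their traces are kept.

A call returns either a vote $F$ over $H_j$ or the answer *blocked*. A vote is *correct* if
$$G_i(F)\le\tfrac14+\sigma_j\ \text{ for all }i<j,\qquad\Pr_{z\sim D}\big[\ell_z(F)>\tfrac14+\sigma_j\big]\le\epsilon_j.\tag{2}$$
To each blocked call we will attach a distribution $P$ on items, its *obstruction*. This distribution is used only in the analysis and is never stored. A blocked call is *correct* if
$$P(h)\ge\tfrac14-\sigma_j\quad\text{for all }h\in H_j.\tag{3}$$

Figure 1 gives the procedure for $j<J$. There and in the discussion of a single call, $a,\eta,s$ stand for $a_j,\eta_j,s_j$.

```
Solve(j, H, Regs), for j < J

  give each register in Regs an independent uniform ticket in {1,...,a}
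  p ← 0;  q ← 0;  H' ← Net(H, s)
  while p < a³ and q < a
      G_j ← s fresh draws from Q_p
      Own ← s new registers owned by level j
      Out ← Own ∪ {registers in Regs with ticket q+1}
      call Solve(j+1, H', Out)
      if the call returns a vote F' then
          p ← p+1
          F_p ← the first member of Cover(H, η) within η of F'
      else
          in each register of Out holding the symbol j,
              put a fresh draw from Q_p
          in each register of Own holding a symbol i < j,
              put an independent uniform entry of G_i
          q ← q+1;  S_q ← the contents of Own
          V_q ← {h in H : S_q(h) < 1/4 − σ_{j+1} − 2η}
          if V_q is disjoint from H' then H' ← H' ∪ V_q
  if p = a³ then return (F_1 + ... + F_p)/p
  else return blocked
```
*Figure 1.* The recursive step.

The distribution $Q_p$ is defined from the votes $F_1,\dots,F_p$. Put $\tau=\frac14+\sigma_{j+1}+\eta$ and $M=a^8$. Let $w_0(z)=0$, and for $p\ge1$ let
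$$
w_p(z)=\begin{cases}
1&\text{if }w_{p-1}(z)=0\text{ and }\ell_z(F_p)>\tau,\\
w_{p-1}(z)\big(1+\eta(\ell_z(F_p)-\tau-\eta)\big)&\text{if }0<w_{p-1}(z)<M,\\
w_{p-1}(z)&\text{otherwise.}
\end{cases}
$$
Thus an example acquires weight at its first bad vote. We give up on it if its weight reaches $M$, much as boosting by majority gives up on hopeless examples (Freund, 1995). Define
$$u_p(z)=\epsilon_{j+1}+w_p(z)\,\mathbf 1[w_p(z)<M],\qquad Q_p(z)\propto D(z)\,u_p(z).$$
To draw from $Q_p$, read examples and accept each with probability $u_p(z)/(M+1)$. The acceptance rate is at least $\epsilon_j/(M+1)$.

Let $P_q$ be the obstruction of the $q$-th blocked subcall, with the mass of the symbol $j$ redistributed according to the $Q_p$ of that iteration. If the call itself is blocked, its obstruction is $(P_1+\dots+P_a)/a$.

At the last level we use exponential weights on the pool, as shown in Figure 2. If this call is blocked, its obstruction is uniform on its $T$ items.

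```
Solve(J, H, Regs)

  T ← ⌈a_J² ln(2|H|)⌉;  v ← ⌈lg(4 m_J T / δ)⌉
  give each register in Regs an independent uniform ticket in {1,...,T}
  for t = 1,...,T
      F ← the vote that weights h in H in proportion to
          exp(−η_J · (total loss of h on items 1,...,t−1))
      if G_i(F) > 1/4 for some i < J then item t ← the least such i
      else if ε_J = 1 then return F
      else read examples until one has loss above 1/4 for F,
           and make it item t; after each other example toss a coin
           of bias ε_J, and return F at the v-th head of this round
      write item t into every register with ticket t
  return blocked
```
*Figure 2.* The last level. Its own items are kept as symbols or as traces on $H$.

The learner calls $\mathrm{Solve}(0,C,\emptyset)$. If a vote $F$ is returned, it outputs the hypothesis $x\mapsto\mathbf1[F(x)\ge1/2]$. Otherwise its output is arbitrary.

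### 3.3. Correctness

We first check that the registers hold what they should. Define the *record* of a call at level $J$ to be its list of items. At a level $j<J$, the record lists, for each iteration, the guard, the record of the subcall, and the list $S_q$ if one is formed. A record does not include the tickets or contents of the registers in Regs. It determines the call's answer and, if the call is blocked, its obstruction.

**LEMMA 4.** Condition on everything that happens before a call. The distribution of its record depends only on its level, its pool and its ancestors' guards. Given a blocked record, the registers in Regs hold independent draws from the obstruction when the call returns.

**Proof.** We use downward induction on the level. At level $J$, the tickets have no effect on the items, and each register receives the item named by its uniform ticket.

Let $j<J$. Fix the tickets and consider one iteration. By induction, the distribution of the subcall's record does not depend on which registers it is lent. If the subcall is blocked, then given its record, the registers in Out hold independent draws from its obstruction. After the symbol $j$ is replaced, they hold independent draws from $P_q$.

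Of these registers, only those in Own affect the record or the arguments of later subcalls. The examples read in order to fill the others are used for nothing else, and the unread examples remain independent with distribution $D$. Hence the distribution of the whole record does not depend on Regs or on the tickets. Moreover, conditioning on the whole record does not disturb the draws placed in registers from Regs.

If the call is blocked, a register with ticket $q$ is last written in the iteration that produces $P_q$. Given the record and the tickets, the registers therefore hold independent draws from the corresponding distributions $P_q$. The tickets are uniform and independent given the record, and averaging over them proves the claim. ■

Let $U_j=s_0+\dots+s_j$. At level $j$, the set Out has at most $U_j$ registers. We call a run *good* if the following four conditions hold throughout.

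1. Every guard $G_j$ is $\eta_j$-close to the distribution $Q_p$ from which it was drawn.
2. Every list $S_q$ at level $j$ is $\eta_j$-close to $P_q$.
3. In every iteration at a level $j<J$, each of the at most two batches of draws from $Q_p$ reads at most $\lceil4U_j(a_j^8+1)/\epsilon_j\rceil$ examples.
4. No call at level $J$ returns a vote with $\Pr_D[\ell_z(F)>1/4]>\epsilon_J$, and none of its rounds reads more than $\lceil4v/\epsilon_J\rceil$ examples.

**LEMMA 5.** A run is good with probability at least $1-\delta$.

**Proof.** A call at level $j<J$ makes at most $a_j^3+a_j\le2a_j^3$ iterations. So there are at most $m_j$ calls and at most $m_{j+1}$ iterations at level $j$.

In a given iteration, condition 1 fails with probability at most $\beta_j$, by Lemma 1(b). For condition 2, condition on the record of the subcall. By Lemma 4, once the symbol $j$ is replaced, Own holds independent draws from $P_q$. Replacing a symbol $i<j$ by a random entry of $G_i$ preserves all expected losses. So $S_q$ is an independent sample from a distribution on examples with the same losses as $P_q$, and Lemma 1(b) again bounds the failure probability by $\beta_j$.

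By Lemma 1(e), each batch violates condition 3 with probability at most $e^{-U_j}\le\beta_j$. Conditions 1–3 therefore fail with total probability at most $\sum_j4m_{j+1}\beta_j\le\delta/2$.

Consider a round at level $J$ in which $\Pr_D[\ell_z(F)>1/4]>\epsilon_J$. At any point of that round, the next head comes before the next example of large loss with probability at most $1/2$. So $F$ is returned with probability at most $2^{-v}$. By Lemma 1(e), any round is too long with probability at most $e^{-v}$. Each call at level $J$ thus violates condition 4 with probability at most $2T2^{-v}\le\delta/(2m_J)$. ■

**LEMMA 6.** On a good run, every call is correct.

**Proof.** We again use downward induction. At level $J$, a returned vote satisfies (2), by the test on the guards and by condition 4. If the call is blocked, every round's vote had loss above $1/4$ on that round's item. By Lemma 1(d), every $h\in H$ then has mean loss at least $\frac14-\eta_J-\eta_J/8\ge\frac14-\sigma_J$.

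Now let $j<J$, and suppose first that the call is blocked. Consider its $q$-th blocked subcall, with pool $H'$. That subcall satisfies (3). By condition 1, replacing the symbol $j$ changes losses by at most $\eta$, so
$$P_q(h)\ge\tfrac14-\sigma_{j+1}-\eta\quad\text{for all }h\in H'.$$
By condition 2, $V_q$ is then disjoint from $H'$, and so it is added to $H'$. It follows that $V_1,\dots,V_a$ are pairwise disjoint.

Condition 2 also gives $P_q(h)\ge\frac14-\sigma_{j+1}-3\eta$ for every $h\in H\setminus V_q$. Each $h\in H$ lies in at most one $V_q$. Hence the obstruction $P$ satisfies
$$P(h)\ge(1-\eta)\big(\tfrac14-\sigma_{j+1}-3\eta\big)\ge\tfrac14-\sigma_{j+1}-4\eta=\tfrac14-\sigma_j.$$

Suppose instead that the call returns the average $F$ of $T=a^3$ votes. Each $F_p$ is within $\eta$ of a correct vote from level $j+1$. Together with condition 1, this gives
$$G_i(F_p)\le\tau\ \ (i<j),\qquad\Pr_D[\ell_z(F_p)>\tau]\le\epsilon_{j+1},\qquad Q_{p-1}(F_p)\le\tau+\eta.\tag{4}$$
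The first inequality gives the first part of (2).

For the second part, put $y_p(z)=\ell_z(F_p)-\tau-\eta$, which lies in $[-1,1]$. The last inequality in (4) says that $\mathrm E_D[u_{p-1}y_p]\le0$. Therefore
$$\mathrm E_D\big[w_{p-1}\mathbf1[w_{p-1}<M]\,y_p\big]\le-\epsilon_{j+1}\mathrm E_D[y_p]\le\epsilon_{j+1}.$$
The examples that first acquire weight in round $p$ have mass at most $\epsilon_{j+1}$. So $\mathrm E_D[w_p]\le\mathrm E_D[w_{p-1}]+2\epsilon_{j+1}$, and Markov's inequality gives
$$\Pr_D[w_T\ge M]\le\frac{2a^3\epsilon_{j+1}}{a^8}\le\epsilon_j.$$

It remains to show that $w_T(z)<M$ implies $\ell_z(F)\le\frac14+\sigma_j$. If $w_T(z)=0$, every vote has loss at most $\tau$ on $z$. Otherwise, let $t$ be the round in which $z$ first acquired weight. Its weight never reached $M$, since it would then have stayed there. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\ln M>\sum_{p>t}\ln(1+\eta y_p(z))\ge\eta\sum_{p>t}y_p(z)-\eta^2T.$$
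The losses before round $t$ are at most $\tau$, and the loss in round $t$ is at most 1. Hence
$$\sum_{p=1}^T(\ell_z(F_p)-\tau)\le1+8a\ln a+2\eta T\le3\eta T,$$
because $1+8a\ln a\le a^2=\eta T$ for $a\ge32$. Thus $\ell_z(F)\le\tau+3\eta=\frac14+\sigma_j$. ■

At level 0 there are no symbols, so the target has loss zero on every item. Since $\sigma_0<1/4$, inequality (3) cannot hold there. On a good run, the top call therefore returns a vote satisfying (2). As $\frac14+\sigma_0<\frac12$, the output hypothesis has error at most $\epsilon$.

### 3.4. Analysis

**LEMMA 7.** On every run, every pool at level $j$ satisfies $\lg|H_j|\le2dn2^{-j}+O(L)$.

**Proof.** A set $V_q$ is added to $H'$ only if it is disjoint from $\mathrm{Net}(H_j,s_j)$. By Lemma 3,
$$|H_{j+1}|\le(4s_jn+a_j)\sqrt{|H_j|}.$$
For $j\le L$, the logarithm of the first factor is $O(L)$. The claim follows by iterating from $\lg|C|\le2dn$. ■

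**LEMMA 8.** A good run reads $O(k/\epsilon)$ examples.

**Proof.** Whenever $\epsilon_j<1$, we have
$$\frac{m_j}{\epsilon_j}=\frac1\epsilon\prod_{i<j}\frac2{a_i}\le\frac{16^{-j}}\epsilon.$$
By condition 3, a call at level $j<J$ reads at most $k(j+2)^{O(1)}/\epsilon_j$ examples outside its subcalls.

A call at level $J$ reads nothing if $\epsilon_J=1$. Otherwise $J=L$, and Lemma 7 gives $\lg|H_J|=O(J)$. Then $T\le(J+2)^{O(1)}$ and $v\le k(J+2)^{O(1)}$, so condition 4 gives a bound of the same form. The total is at most
$$\frac k\epsilon\sum_{j\ge0}(j+2)^{O(1)}16^{-j}=O(k/\epsilon).\qquad■$$

### 3.5. Space complexity

By (1) and Lemma 7, a trace on $H_j$ takes $O(b_j)$ bits. A stored vote is an index into a cover, and for this we have two bounds:
$$\lg|\mathrm{Cover}(H,\eta)|=O\big(d^*\eta^{-2}\lg(2|H|)\big),\tag{5}$$
$$\lg|\mathrm{Cover}(H,\eta)|=O\big(dn\,\eta^{-3}\lg^4(4d^*)\big).\tag{6}$$
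Bound (5) is the sparsification argument of Moran and Yehudayoff (2016). By Lemma 1(b) for the dual family, every vote over $H$ is within $\eta$ of an average of $\lceil K(d^*+1)/\eta^2\rceil$ members of $H$. Bound (6) is Theorem 2 below.

We use (6) when $b_j=n$, and (5) otherwise. A vote stored at level $j$ then takes $O(d\lambda^4a_j^3b_j)$ bits.

**LEMMA 9.** The learner can be implemented with $kn\lambda^{O(1)}$ bits of memory.

**Proof.** We list what must be kept whenever an example is about to be read. At most one call is active at each level.

An active call at level $j<J$ keeps its guard, its own registers and its lists $S_q$. These hold at most $(a_j+2)s_j$ traces on $H_j$. It also keeps at most $a_j^3$ votes. In all, this is at most $k\lambda^4(j+2)^{O(1)}b_j$ bits. Registers are lent by reference, so each is counted only at the level that owns it.

Pools and weights are not stored. The pool $H_{j+1}$ is determined by $H_j$ and the lists $S_q$, and the weight of a new example is determined by the stored votes. A returned vote is replaced by a member of the caller's cover before the next example is read. The final hypothesis is named by the votes stored at level 0.

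A call at level $J$ that reads no examples takes place within a single transition. One that does read examples has $J=L$. It keeps $(J+2)^{O(1)}$ items, each a symbol or a trace of $O(b_J)$ bits.

All tickets, symbols, loop indices and counts of heads together take $kL^{O(1)}$ bits. Filtering needs no count of the rejected examples. Summing over the levels with Lemma 2 gives the stated bound. ■

Lemmas 5, 6, 8 and 9 prove Theorem 1, given (6). The last sentence of the theorem follows from $\lambda\le d+3+\lg k$.

## 4. Improving the cost of storing a vote

Bound (5) alone would make the memory independent of $\epsilon$, but it could be exponential in $d$. In this section we remove that dependence by shrinking pools once more.

**THEOREM 2.** For every pool $H$ and every $0<\eta\le1$,
$$\lg|\mathrm{Cover}(H,\eta)|=O\big(dn\,\eta^{-3}\lg^4(4d^*)\big).$$

For fixed $\eta$, this bound is polynomial in $d$ and linear in $n$. The general bounds through the fat-shattering dimension are superlinear in $n$ (Alon, Ben-David, Cesa-Bianchi and Haussler, 1997; Rudelson and Vershynin, 2006). For the related problem of compressing a labeled sample, Cai et al. (2026) recently removed the exponential dependence on $d$. We do not use their result.

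**LEMMA 10.** Let $0<\alpha\le1$. Every pool $H$ has a family of $2^{O(dn/\alpha^3)}$ subpools, each of size $O(dn/\alpha^2)\sqrt{|H|}$, such that every vote over $H$ is within $3\alpha$ everywhere of a vote over one of them.

**Proof.** Let $s=\lceil K(d+1)/\alpha^2\rceil$. Take all unions of $\mathrm{Net}(H,s)$ with at most $1/\alpha$ sets that have the form given in Lemma 3 and have size at most $\sqrt{|H|}$. There are at most $2^{3sn}$ nonempty sets of that form, so the bounds on number and size hold.

Let $f$ be the vote given by a distribution $\nu$ on $H$. Start with $H'=\mathrm{Net}(H,s)$, and suppose that no vote over $H'$ is within $3\alpha$ of $f$. For any $g:X\to[0,1]$,
$$\max_{x\in X}|g(x)-f(x)|=\max_{z\in X\times\{0,1\}}\big(\ell_z(g)-\ell_z(f)\big).$$
By the minimax theorem, some distribution $P$ on examples has $P(h)>P(f)+3\alpha$ for all $h\in H'$. By Lemma 1(b), some list $S$ of $s$ examples is $\alpha$-close to $P$. Then $S(h)>S(f)+\alpha$ for all $h\in H'$. In particular, $S(f)+\alpha<1$.

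The set $V=\{h\in H:S(h)\le S(f)+\alpha\}$ is disjoint from $H'$, so it has size at most $\sqrt{|H|}$. Also,
$$S(f)=\mathrm E_{h\sim\nu}[S(h)]\ge(1-\nu(V))(S(f)+\alpha),$$
which gives $\nu(V)\ge\alpha$. Add $V$ to $H'$ and repeat. The added sets are disjoint, so the process stops after at most $1/\alpha$ additions. ■

**Proof of Theorem 2.** Let $m=\lceil\lg(2d^*)\rceil$ and $\alpha=\eta/(6m)$. Apply Lemma 10 to $H$, then to each resulting subpool, and so on for $m$ stages. This produces $2^{O(mdn/\alpha^3)}$ pools $H''$, and every vote over $H$ is within $\eta/2$ of a vote over one of them. Each satisfies
$$\lg|H''|\le\frac{2dn}{2^m}+O(\lg(2dn/\alpha))\le\frac{dn}{d^*}+O(\lg(2dn/\alpha)).$$
Cover each $\mathrm{conv}(H'')$ to within $\eta/2$ using (5). The union of these covers is an $\eta$-cover of $\mathrm{conv}(H)$, and the logarithm of its size is
$$O\!\left(\frac{mdn}{\alpha^3}+\frac{dn+d^*\lg(2dn/\alpha)}{\eta^2}\right).$$
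Since $d^*\le n$,
$$d^*\lg(2dn/\alpha)=d^*\lg(2d^*)+d^*\lg(n/d^*)+d^*\lg(d/\alpha)\le n(m+1+d/\alpha).$$
The total is therefore $O(dnm^4/\eta^3)$, and $m\le\lg(4d^*)$. ■

## 5. Variations on the learning model

In the on-line model, the learner must predict each label from its state and the instance before the label is revealed. Throughout this section $\lambda=\lg(4dd^*)$, so that $dn\lambda^{O(1)}$ bits is the space of $\mathrm{poly}(d)$ examples.

### 5.1. On-line learning from random examples

Schapire (1990) obtained poly-logarithmically many mistakes on the first $m$ trials, in space poly-logarithmic in $m$. Without the requirement of polynomial time, both powers of the logarithm can be taken to be one, and only the counters grow with $m$.

**THEOREM 3.** There is an on-line learner for $C$ that, on independent examples from $D$, errs on trial $m$ with probability $O(d/m)$. On the first $m\ge2$ trials it makes $O(d\log m)$ expected mistakes and uses $dn\lambda^{O(1)}+O(\log m)$ bits.

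**Proof.** We first obtain expected error $O(\epsilon)$ from $O(d/\epsilon)$ examples. Define an *attempt at $\epsilon$* as follows. Run the learner of Theorem 1 with $\delta=1/8$, and reject if it exceeds its sample bound. Otherwise test its hypothesis on $t=\lceil1/\epsilon\rceil$ fresh examples, and accept if it makes at most $8\epsilon t$ mistakes.

By Theorem 1 and Markov's inequality, an attempt accepts with probability at least $3/4$. By the Chernoff bound, a hypothesis of error $e\ge16\epsilon$ passes the test with probability at most $\exp(-et/8)$, and $e\exp(-et/8)\le8/t\le8\epsilon$. So the error of the accepted hypothesis, counted as zero on rejection, has expectation at most $16\epsilon$.

Make attempts at $\epsilon,2\epsilon,4\epsilon,\dots$ until one accepts. If the parameter reaches 1, output any fixed hypothesis. This reads $O(d/\epsilon)$ examples in all, and the expected error is at most $\sum_{r\ge0}4^{-r}\cdot16\cdot2^r\epsilon=32\epsilon$.

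Now follow Schapire in dividing the trials into blocks of doubling length. On the block of length $2^i$, run the procedure above with $\epsilon$ a sufficiently large constant multiple of $d/2^i$. Use its hypothesis to predict throughout the next block. Besides the running learner, we keep one hypothesis and a constant number of counters. ■

### 5.2. On-line learning from worst-case sequences

Now let an adversary choose the examples. The adversary may know the learner's current prediction rule, and is required only to keep the sequence consistent with some concept in $C$. For small-space prediction with arbitrary experts, see Peng and Rubinstein (2023). Here we exploit the VC dimension of the class.

**THEOREM 4.** There is an on-line learner for $C$ with $dn\lambda^{O(1)}$ bits of memory whose expected number of mistakes against any such adversary is at most $16\lg|C|$.

The learner imitates the weighted majority algorithm of Littlestone and Warmuth (1994). It summarizes its past mistakes in dyadic blocks, in the manner of Bentley and Saxe (1980). The saving comes from storing shorter blocks at lower precision.

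**Proof.** Let $I$ be the least integer with $2^I>4\lg|C|$. Then $2^I\le8\lg|C|\le16dn$. The learner changes state only on a mistake, and it restarts after $2^I$ mistakes. We call the period between restarts an *epoch*.

The mistakes of an epoch form a block of depth 0. Each block of depth $j<I$ splits into two halves of depth $j+1$, so a block of depth $j$ has length $2^{I-j}$. Every block has a *prior*, which is a distribution on $C$. The prior at depth 0 is uniform. Within a block of length one, the learner predicts by the majority under that block's prior.

Consider a block of depth $j<I$ with prior $\mu$ and halves $B'$ and $B''$, each of length $t$. With $\eta=\eta_j$ as in Section 3.2, put
$$s=\lceil K(d+2j+2)/\eta^2\rceil,\qquad\beta=\eta4^{-t}.$$
Apply Lemma 1(c) to the dual family, with distribution $\mu$ and $\rho=\beta/s$. This lets us *round* each example to one of a fixed list, changing its losses only on a set of concepts of $\mu$-measure at most $\beta/s$.

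The prior of $B'$ is $\mu$. During $B'$ the learner maintains $s$ cells. At the $r$-th mistake of $B'$, each cell is overwritten with the rounded example, independently with probability $1/r$. At the end of $B'$, let $\widehat W(h)$ be $t$ times the mean loss of $h$ on the cells. The prior of $B''$ is proportional to $\mu(h)2^{-\widehat W(h)}$.

*Space.* The state consists of the mistake count and at most one list of cells at each depth. These determine all current priors. Take $k=d$ in the definition of $b_j$. A rounded example at depth $j$ takes $O(\min\{n,d^*(t+L)\})=O(b_j)$ bits. Since $s=O(d(j+1)^5)$ and $I\le2L$, Lemma 2 gives the memory bound.

*Sampling.* The cells affect no prediction until $B'$ ends. So, given the examples of a completed $B'$, the cells are roundings of independent uniform draws from $B'$. By Lemma 1(b), these draws are $\eta$-close to $B'$ except with probability $e^{-2j-2}$. Since $\sum_j2^je^{-2j-2}<1/2$, with probability at least $1/2$ no such failure occurs during an epoch. We show that such an epoch is never completed.

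*Mistakes.* For a completed block, let $W(h)$ be the number of its actual, unrounded examples on which $h$ errs. Put $\gamma_I=\lg(4/3)$ and $\gamma_j=\gamma_{j+1}-3\eta_j$. We claim that a completed block of depth $j$ with prior $\mu$ satisfies
$$\mathrm E_\mu\big[2^{-W}\big]\le2^{-\gamma_j2^{I-j}}.\tag{7}$$
At depth $I$, at least half of the prior errs on the block's one example, so the left side is at most $3/4$.

For $j<I$, let $W'$ and $W''$ be the counts for the two halves. Put $u=2^{-\gamma_{j+1}t}$ and $\kappa=2^{\eta t}$. Then $\beta\le\eta u^2\le\eta u$. Outside a set of $\mu$-measure at most $\beta$, we have $|\widehat W-W'|\le\eta t$. The inductive bound for $B'$ gives
$$\mathrm E_\mu\big[2^{-\widehat W}\big]\le\kappa u+\beta\le\kappa u(1+\eta).$$
The inductive bound for $B''$ then gives
$$\mathrm E_\mu\big[2^{-W'-W''}\big]\le\kappa\,\mathrm E_\mu\big[2^{-\widehat W}2^{-W''}\big]+\beta\le\kappa u\,\mathrm E_\mu\big[2^{-\widehat W}\big]+\beta\le\kappa^2u^2(1+2\eta).$$
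Since $1+2\eta\le2^{4\eta t}$, this proves (7).

We have $\gamma_0\ge\lg(4/3)-\pi^2/64>1/4$. If the epoch were completed, some concept would have $W=0$, and (7) would give $1/|C|\le2^{-2^I/4}$. This contradicts the choice of $I$.

Each epoch is therefore completed with probability at most $1/2$, whatever came before it. The expected number of mistakes is at most $2\cdot2^I\le16\lg|C|$. ■

## 6. Conclusions and open problems

For every class on a finite domain, the optimal sample size is compatible with a memory bound that does not depend on the accuracy. The trade-off suggested by Schapire is thus not forced by any lack of information. The proof rests on a change to his recursion: each level works with fewer concepts as well as with a weaker accuracy requirement. The first makes the total space converge, and the second makes the total sample size converge.

The main question left open is computational. Our learner searches pools that may be exponentially large. Does every class that is learnable in polynomial time have a polynomial-time learner with sample size linear in $1/\epsilon$ and memory independent of $\epsilon$?

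A second question concerns infinite domains. Our savings come from storing examples with fewer bits, and this has no meaning when an instance is an indivisible object. Does Theorem 1 have an analogue in which memory consists only of whole examples?

Finally, the bounds leave some room. We do not know whether the factor $\lambda^{O(1)}$ can be removed, or whether the memory in Theorem 1 must depend on $\delta$. Nor do we know whether $\lg|C|$ in Theorem 4 can be replaced by the Littlestone dimension within the same space.
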